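\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbX}{\mathbb X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Trim}{Trim}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{Sparse Unsupervised Learning in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study high-dimensional density estimation by Gaussian mixtures with bounded means and a common unknown diagonal covariance, when neither the number $K$ of clusters nor the set $S$ of relevant variables is known. Ga\"iffas and Michel proved a sparsity oracle inequality for a posterior spread over all $2^d$ supports. We prove one for an estimator that runs in polynomial time when the number of clusters is bounded. It holds for every sampling density, has the squared Hellinger distance on both sides, needs no separation, and its constant does not depend on $K$, $S$ or $d$. More generally, time $(nd)^{O(t)}$ multiplies the usual residual by about $\lceil |S|/t\rceil$. A lower bound for low-degree polynomials suggests that this trade-off is the right one.
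\end{abstract}

\section{Introduction}

We consider unlabelled i.i.d.\ observations in $\R^d$, where $d$ may far exceed the sample size. A standard model for such data is a Gaussian mixture model (GMM) whose $K$ components differ only on a small set $S$ of variables. Ga\"iffas and Michel~\cite{GM} learn $\eta=(K,S)$ with a generalized Bayesian posterior. Their main result is a sparsity oracle inequality: the squared Hellinger risk is bounded by the best compromise between a Kullback--Leibler error and a residual which, up to logarithms, is $K|S|/n$. The posterior involves a maximum likelihood fit for each of the $2^d$ supports. It is approximated in~\cite{GM} by Metropolis--Hastings and EM iterations, which the inequality does not cover.

Related results fall into two groups. The first gives statistical guarantees for estimators with no known efficient implementation. It includes penalized model selection~\cite{MM}, sparse posteriors~\cite{YXX}, compression schemes~\cite{Ash}, and the global maximizer of the $\ell_1$-penalized likelihood~\cite{PRH}. The strongest oracle inequalities of this kind come from T- and $\rho$-estimators~\cite{Bir,BB,Lec}, which have a Hellinger bias term and need no assumption on the true density.

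The second group gives efficient algorithms. Under sparsity, \cite{ASW,VAC,LWB} treat clustering, detection or feature selection for two correctly specified components. Without sparsity, Doss, Wu, Yang and Zhou~\cite{DWYZ} found the squared Hellinger rate $d/n$ for fixed $K$, bounded means and identity covariance, and He and Cheng~\cite{HC} recently attained it in polynomial time. These two results assume a correct model, have constants that grow at least exponentially in $K$, and are informative only if $n>d$. The sample size in~\cite{DD} is also polynomial in $d$. Fast estimators with Hellinger oracle inequalities are given in~\cite{CL} for univariate mixtures.

Our aim is to have both kinds of guarantee at once. First, we construct a polynomial-time estimator that satisfies a Hellinger sparsity oracle inequality for every true density, with a logarithmic dependence on $d$. To our knowledge, no such estimator was known for sparse mixtures. Second, an integer $t$ connects this estimator to exhaustive search. When $t\ge |S|$ we recover the residual of~\cite{GM}, with a smaller bias term.

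We borrow several ideas. Finding a coarse subspace, correcting it to first order and searching a grid inside it is the plan of~\cite{HC}, which builds on~\cite{DWYZ}. Here posterior cluster probabilities replace moment tensors, and this removes $K$ from the constants. Ranking variables by their relation to a current clustering is the idea of the proposal in~\cite{GM}. Reweighting observations under spectral constraints comes from robust statistics~\cite{DKK,BDLS,SCV}. Bounding sparse eigenvalues through smaller blocks appears in~\cite{KZ}, and the resulting kind of trade-off is known for sparse PCA~\cite{DKWB}. Trace minimization for a diagonal plus an incoherent low-rank matrix is studied in~\cite{SCPW}. The final selection rule is that of~\cite{BB}.

\section{Our procedure}

We have $4n$ i.i.d.\ observations with density $f^*$, divided into samples $\bbX_1,\dots,\bbX_4$ of size $n\ge2$. We write $\cH^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and denote the Euclidean norm by $|\cdot|$.

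\subsection{Constrained Gaussian mixture models}

Fix $\bar\mu>0$ and $0<\underline\sigma\le1\le\bar\sigma$. Let $\phi(\cdot|\mu,\Sigma)$ be the $N(\mu,\Sigma)$ density, and $\phi_\mu=\phi(\cdot|\mu,I)$. For $K\ge1$ and $S\subset\{1,\dots,d\}$, let $\cF_{K,S}$ be the set of densities
\[
f=\sum_{k=1}^Kp_k\,\phi(\cdot|\mu_k,\Sigma),\qquad \Sigma=\diag(\sigma_1^2,\dots,\sigma_d^2),
\]
where $p$ is any probability vector, each $\mu_k$ is supported in $S$ and satisfies $|\mu_k|\le\bar\mu$, each $\sigma_j$ lies in $[\underline\sigma,\bar\sigma]$, and $\sigma_j=1$ for $j\notin S$. This is the shape $LB$ used in all the experiments of~\cite{GM}, with the bounds on means and spectra of their Theorem~3.2.

Throughout, $C$ denotes a constant depending only on $(\bar\mu,\underline\sigma,\bar\sigma)$, and $c$ a positive absolute constant. Both may change from line to line. The procedure uses large constants $L_0,\dots,L_4$, fixed in this order, and a small constant $c_0$, fixed last. These also depend only on $(\bar\mu,\underline\sigma,\bar\sigma)$.

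\subsection{Learning $K$ and $S$}

The user chooses integers $K_{\max}\ge1$ and $t\ge1$. Put
\[
\pen(K,s)=\frac{Ks}n\ln\Big(e+\frac n{Ks}\Big)+\frac sn\ln\frac{ed}s,
\qquad
r_t(K,s)=\Big\lceil\frac st\Big\rceil^2\pen(K,s\wedge t).
\]
A triple $(K,s,\delta)$ is \emph{admissible} if $K\le K_{\max}$, $1\le s\le d$, $\delta$ is a power of $1/2$, and
\[
r_t(K,s)\le\delta^2\le c_0\wedge(L_0/K).
\]
Since $Ks\le n\delta^2\le n$, there are at most $n^3$ such triples. For each of them, Section~\ref{sec:impl} builds a finite list $\cL(K,s,\delta)$ of mixtures from $\bbX_1,\bbX_2,\bbX_3$. Each member $g$ of this list has weight $\Delta(g)=\ln(2n^3|\cL(K,s,\delta)|)$. We pool the lists and add $\phi_0$ with weight $\ln2$, so that $\sum_ge^{-\Delta(g)}\le1$. The estimator $\hat f_t$ minimizes, over the pool,
\begin{equation}\label{eq:select}
\Upsilon(g)=\max_{g'}\{\Psi(g,g')-20\Delta(g')\}+20\Delta(g),
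\qquad
\Psi(g,g')=\sum_{X_i\in\bbX_4}\frac{\sqrt{g'}-\sqrt g}{\sqrt{g'}+\sqrt g}(X_i).
\end{equation}

\subsection{Main steps}

Each list is built as follows.
\begin{enumerate}
\item Estimate the second moments of the coordinates, using $\bbX_1$.
\item Screen the variables greedily, again using $\bbX_1$.
\item Separate $\Sigma$ from the contribution of the means, using $\bbX_2$. This also gives a subspace of dimension at most $2K$.
\item Compute soft clusterings of $\bbX_3$ in this subspace, regress all the variables on them, enlarge the subspace, and list the mixtures on a grid inside it.
\end{enumerate}

\section{Main results}

Let $\cH^2(f^*,\cF)=\inf_{f\in\cF}\cH^2(f^*,f)$. We count operations in real arithmetic, with elementary functions at unit cost and spectral decompositions at polynomial cost. We omit a factor $\ln(2+\max_i|X_i|)$ that comes from the ellipsoid method.

\begin{Theorem}\label{thm:main}
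For every density $f^*$ on $\R^d$ and all integers $K_{\max},t\ge1$,
\[
\E\,\cH^2(f^*,\hat f_t)\le C\inf_{\substack{K\le K_{\max}\\ \emptyset\ne S\subset\{1,\dots,d\}}}
\Big\{\cH^2(f^*,\cF_{K,S})+\Big\lceil\frac{|S|}t\Big\rceil^2\pen(K,|S|\wedge t)\Big\},
\]
where $C$ depends only on $(\bar\mu,\underline\sigma,\bar\sigma)$. The estimator $\hat f_t$ is a GMM with at most $K_{\max}$ components and a common diagonal covariance. It can be computed in $(Cnd)^{cK_{\max}(K_{\max}+t)}$ operations.
\end{Theorem}

Section~\ref{sec:proofs} contains the proof. For $t=1$ and fixed $K_{\max}$, the time is polynomial in $n$ and $d$ whatever the size of $S$, and
\[
\E\,\cH^2(f^*,\hat f_1)\le C\inf_{K\le K_{\max},\,S\neq\emptyset}\Big\{\cH^2(f^*,\cF_{K,S})+\frac{|S|^2\,(K\ln n+\ln (ed))}n\Big\}.
\]
In particular, contaminating a sparse mixture with a fraction $\alpha$ of an arbitrary density adds only $C\alpha$ to the bound.

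For $|S|\le t$, the residual is $\pen(K,|S|)$. This is the residual of Theorems~3.1 and~3.2 of~\cite{GM} combined, without the term $\ln K!/n$. The bias is Hellinger rather than Kullback--Leibler. Also, $f^*$ need not be bounded or supported in the ball of radius $\bar\mu$, a condition under which the bias can be small only if $\bar\mu^2\gtrsim d-|S|$. This endpoint alone could be derived from~\cite{Bir,BB} by exhaustive search. What is new is the whole range $t<|S|$, where the exponent of the running time no longer depends on $|S|$.

The theorem has limits. It concerns one shape, whereas \cite{GM} allows any. Fits of other shapes can be added to the pool (see Lemma~\ref{lem:select}), but we do not compute them. Our constant is exponential in $\bar\mu^2/\underline\sigma^2$. Finally, the exponents are too large for the procedure to replace EM in practice.

The next result concerns the factor $|S|/t$ and the dependence on $\bar\mu$. Its case $p=1$ is known in a sharper form~\cite[Theorem~2.3]{LWB}.

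\begin{Theorem}\label{thm:low}
Let $s^2\le d$, $0<p\le1$ and $\rho>0$. Draw $\mu$ uniformly among the vectors with exactly $s$ nonzero entries, each equal to $\pm\sqrt{\rho/s}$, and put $f_\mu=(1-p)\phi_0+\frac p2(\phi_\mu+\phi_{-\mu})$. Let $\E_0$ refer to $n$ observations from $\phi_0$, and $\E_1$ to $n$ observations from the random density $f_\mu$. If $a:=6D(np^2+D)\rho^2/s^2\le1/2$, then every polynomial $Q$ of degree at most $D$ in the observations satisfies
\[
(\E_1Q-\E_0Q)^2\le4a\Var_0Q .
\]
On the other hand, $\cH^2(f_\mu,\phi_0)\ge c\rho^2$ if $p=1$ and $\rho\le1$, and $\cH^2(f_\mu,\phi_0)\ge c\min(p,p^2e^{\rho/2})$ if $\rho\ge5$.
\end{Theorem}

An estimator with risk much smaller than $\cH^2(f_\mu,\phi_0)$ would distinguish the two hypotheses. Take $p=1$, $D\le n$ and $\rho^2\asymp s^2/(nD)$ small. Degree $D$ then fails at squared distance $s^2/(nD)$, which is $r_t(2,s)$ up to logarithms when $D$ is $t$ up to logarithms. Take instead $\rho=\bar\mu^2\ge5$, $s\gg D\rho$, $p^2\asymp s^2/(nD\rho^2)$ and $n$ large. The squared distance is then larger by a factor of order $e^{\bar\mu^2/2}/\bar\mu^4$. Passing from degree to running time relies on the unproved low-degree heuristic~\cite{KWB}. So this is evidence of optimality, not a lower bound against all algorithms.

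\section{Implementation}\label{sec:impl}

Fix an admissible triple $(K,s,\delta)$. Replace $t$ by $t\wedge s$, which leaves $r_t(K,s)$ unchanged, and set
\[
m=\lceil s/t\rceil,\qquad\gamma=\delta/m,\qquad q=K\wedge s,\qquad R=\bar\mu/\underline\sigma .
\]
For a matrix $A$, we obtain $A_T$ by setting to zero the entries outside $T\times T$, and $\off(A)$ by setting the diagonal to zero. A symmetric $A$ has positive and negative parts $A_+,A_-\succeq0$. We use the Frobenius inner product and norm. The orthogonal projection on $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. Let
\[
\|Z\|_{q,t}=\max\{\langle A,Z\rangle:\ \fro A\le1,\ \operatorname{rank}A\le q,\ A\text{ is supported on a }t\times t\text{ submatrix}\}.
\]

To \emph{guess} an object means to run the remaining steps once for each of its possible values. A vector in a centered ball of an $r$-dimensional space is guessed by enumerating the points of $(\delta/\sqrt r)\mathbb Z^r$ in that ball. If the radius is at most $C$, there are at most $(C/\delta)^r$ such points. The \emph{correct} guess is obtained by rounding towards zero, and is within $\delta$ of the vector. A branch that meets an infeasible program is dropped.

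\subsection{A trimmed mean}

Let $z_i=z(X_i)$, $i\le n$, be vectors. Let $\cC$ be a convex set of symmetric matrices such that $B'\preceq B\in\cC$ implies $B'\in\cC$. Find $\omega\in[0,1]^n$ with
\begin{equation}\label{eq:trim}
\sum_i(1-\omega_i)\le\alpha n,\qquad
\frac1{2n^2}\sum_{i,i'}(\omega_i+\omega_{i'}-1)_+\,(z_i-z_{i'})(z_i-z_{i'})^\top\in\cC .
\end{equation}
This is a convex program, modelled on the linear relaxation of vertex cover. We define $\Trim(z,\cC,\alpha)$ as the average of the $z_i$ with $\omega_i\ge3/4$.

\subsection{Construction of a list}

\subsubsection*{Step 1: second moments}
Put $z_j(x)=2\delta^{-2}(1-\cos\delta x_j)$ and $\chi(y)=2\delta^{-2}(1-e^{-\delta^2y/2})$. On $\bbX_1$, compute $\hat z=\Trim(z,\cC_1,8\delta^2)$, where
\[
\cC_1=\{B:\ B\preceq L_1I+Z\text{ for some $Z$ with }\|Z\|_{1,t}\le L_1/m\}.
\]
Keep the $s$ coordinates of $\hat z$ farthest from $\chi(1)$, and set the others to $\chi(1)$. Project each coordinate on $\chi([0,\bar\sigma^2+\bar\mu^2])$ and apply $\chi^{-1}$. Call the result $\hat h\in\R^d$.

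\subsubsection*{Step 2: greedy screening}
Let $\cU_1$ be the convex set of symmetric matrices $N$ for which there are $\omega\in[0,1]^n$ and symmetric $W,Z$ such that, on $\bbX_1$,
\begin{equation}\label{eq:U}
\begin{gathered}
\frac1n\sum_i\omega_iX_iX_i^\top\preceq\diag(\hat h)+N+W+Z,\\
\sum_i(1-\omega_i)\le8\delta^2n,\qquad\fro W\le L_2\delta,\qquad\|Z\|_{q,t}\le L_2\gamma .
\end{gathered}
\end{equation}
Start from $T=\emptyset$ and repeat the following $\lceil\log_2(1/\delta)\rceil$ times. Minimize $\fro Q$, to within $\delta$, over the matrices $Q=Q_{T^c}$ such that $Q\succeq N_{T^c}$ for some $N\in\cU_1$. Then add to $T$ the indices of the $s$ rows of $Q$ with largest norm.

After the last round, guess a set $J_0$ of at most $2q$ variables and add it to $T$.

\subsubsection*{Step 3: the covariance and a first subspace}
Define $\cU_2$ by \eqref{eq:U} on $\bbX_2$, with all matrices restricted to $T\times T$ and the last constraint replaced by $\|Z\|_{q,|T|}\le L_2\delta$. Guess $J\subset T$ with $|J|\le s\wedge144q^2$, and $y\in\R^J$ with $|y|\le\bar\mu^2$. Minimize $\tr N$, to within $\delta$, subject to
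\begin{equation}\label{eq:trace}
N=N_T\succeq0,\qquad\off(N)\in\cU_2,\qquad|(N_{jj})_{j\in J}-y|\le\delta .
\end{equation}
Let $V_0$ be spanned by the $2q\wedge d$ leading eigenvectors of $N$. Guess a set $J'$ of at most $q$ variables, and $y'\in\R^{J'}$ with $|y'|\le\bar\mu^2$. Let $\hat\sigma_j^2$ be the projection on $[\underline\sigma^2,\bar\sigma^2]$ of $\hat h_j-y'_j$ if $j\in J'$, and of $\hat h_j-N_{jj}$ otherwise. Put $\hat\Sigma=\diag(\hat\sigma_j^2)$ and $V=\hat\Sigma^{-1/2}V_0$.

\subsubsection*{Step 4: regression on a soft clustering}
Multiply the observations of $\bbX_3$ by $\hat\Sigma^{-1/2}$. Guess a probability vector $\tilde p$, by guessing the vector of its square roots and normalizing. Guess $u_1,\dots,u_K\in V$ of norm at most $R$. For $x\in V$ and $\theta=(\theta_1,\dots,\theta_K)\in(\R^d)^K$, define, with Gaussian densities on $V$,
\begin{equation}\label{eq:tau}
f_V=\sum_k\tilde p_k\phi_{u_k},\qquad\tau_k=\frac{\tilde p_k\phi_{u_k}}{f_V},\qquad b_\theta(x)=\sum_k\tau_k(x)\theta_k,\qquad\|\theta\|_\tau^2=\int_V|b_\theta|^2f_V .
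\end{equation}
Let $\Gamma$ be the matrix of the quadratic form $\|\cdot\|_\tau^2$, and let $\beta(\theta,\theta')^2=\int_V|b_\theta|^2|b_{\theta'}|^2f_V$. Let $\Theta(j,\varrho)$ be the set of $\theta$ with entries in $(\delta/\sqrt s)\mathbb Z$, with $\max_k|\theta_k|\le\varrho$, and with all $\theta_k$ supported in a common set of $j$ variables. For an observation $X$, put
\[
x=\Pi_VX,\qquad\xi=\Pi_V^\perp X+b_u(x),\qquad z(X)=(\tau_1(x)\xi,\dots,\tau_K(x)\xi).
\]
Compute $\hat z=\Trim(z,\cC_2,8L_3^2\delta^2)$, where $\cC_2$ is the set of $B$ such that $B\preceq L_4\Gamma+Z$ for some $Z$ with
\[
|\theta^\top Z\theta'|\le L_4\big(\gamma\beta(\theta,\theta')+\gamma^2\big)\qquad\text{for all }\theta,\theta'\in\Theta(t,2R).
\]
Let $\hat\theta$ minimize $\|\theta\|_\tau^2-2\langle\theta,\hat z\rangle$ over $\Theta(s,R)$. The space $V'=V+\operatorname{span}(\hat\theta_1,\dots,\hat\theta_K)$ has dimension at most $3q$. Guess $v_1,\dots,v_K\in V'$ of norm at most $R$, and add $\sum_k\tilde p_k\phi(\cdot|\hat\Sigma^{1/2}v_k,\hat\Sigma)$ to $\cL(K,s,\delta)$.

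\subsection{Size of the lists and running time}\label{sec:time}

The function $s\mapsto\pen(K,s)/s$ decreases, and $y\mapsto y\ln(e+n/y)$ increases. Admissibility therefore gives
\begin{equation}\label{eq:budget}
n\gamma^2\ge\max\Big\{\ln n,\ Kt\ln\frac1\gamma,\ t\ln\frac{ed}t\Big\},\qquad
n\delta^2\ge\max\Big\{\ln n,\ Ks\ln\frac1\delta,\ s\ln\frac{ed}s\Big\}.
\end{equation}
The three guessed sets have size at most $2s\wedge cK^2$. The guessed vectors have total dimension at most $c(Ks\wedge K^2)$. So the number of branches is at most $(Cnd)^{cK^2}$, and also at most $e^{Cn\delta^2}$. In particular,
\begin{equation}\label{eq:weight}
\Delta(g)\le Cn\delta^2\qquad\text{for }g\in\cL(K,s,\delta).
\end{equation}
Since $\delta/\sqrt s\ge\gamma/\sqrt t$, the same count of grid points gives
\begin{equation}\label{eq:grids}
|\Theta(t,2R)|\le\binom dt(C/\gamma)^{Kt}\le e^{Cn\gamma^2}\wedge(Cnd)^{cKt},\qquad|\Theta(2s,2R)|\le e^{Cn\delta^2}.
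\end{equation}

Each convex program has polynomially many variables. These may be confined to a ball of radius polynomial in $n$, $d$ and $\max_i|X_i|$, which contains the feasible points exhibited below. The constraints and their subgradients are evaluated with at most $(Cnd)^{cKt}$ linear forms or spectral decompositions. In $\cU_2$, the norm $\|Z\|_{q,|T|}$ needs just one decomposition. The ellipsoid method thus solves each program, to any fixed inverse polynomial accuracy, in $(Cnd)^{cKt}$ operations.

The quantities $\Gamma$ and $\beta^2$ are Gaussian integrals of bounded Lipschitz functions in dimension at most $2K$. Riemann sums approximate them to the same accuracy in $(Cnd)^{cK}$ operations, and we round them upwards (for $\Gamma$, by adding a small multiple of $I$). As $\gamma^2\ge1/(2n)$, these errors only change constants in the proofs, and we ignore them from now on.

Finally, the criterion defining $\hat\theta$ is a sum over the $d$ variables. We minimize it by dynamic programming over the variables. The state is the number of variables used so far, together with the $K$ partial sums of squares. These sums are multiples of $\delta^2/s\ge1/n$, so there are at most $(Cn)^{K+1}$ states. The cost of \eqref{eq:select} is quadratic in the size of the pool. This proves the bound on the running time in Theorem~\ref{thm:main}.

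\section{Proofs}\label{sec:proofs}

We call an event \emph{likely} if its probability is at least $1-C/n$.

\subsection{Some preliminary tools}

We use three standard facts.

\emph{Blocks.} If $A=A_U$ has rank at most $q$ and $|U|\le jt$, then
\begin{equation}\label{eq:block}
|\langle A,Z\rangle|\le j\fro A\|Z\|_{q,t}.
\end{equation}
To see this, cut $A$ into $j^2$ blocks and apply the Cauchy--Schwarz inequality.

\emph{Nets.} The $t\times t$ matrices of rank at most $q$ and unit Frobenius norm have a $\frac14$-net of size at most $36^{(2t+1)q}$ \cite[Lemma~3.1]{CP}. The supremum of a linear form over these matrices is at most twice its maximum over the net, because a matrix of rank at most $2q$ is a sum of two orthogonal matrices of rank at most $q$.

\emph{Thresholding.} If $x$ is $s$-sparse and $\hat x$ keeps the $s$ largest entries of $y$ in absolute value, then
\begin{equation}\label{eq:ht}
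|\hat x-x|\le2\max_{|U|\le2s}|(y-x)_U| .
\end{equation}
Indeed, on the union $U$ of the two supports, $\hat x$ is a best $s$-sparse approximation of $y_U$.

The first lemma isolates the observations that behave as if they came from the model.

\begin{Lemma}\label{lem:in}
Let $\cH(f^*,f)\le\varepsilon$, with $\varepsilon\ge\delta$. Put $G=\{f^*\le4f\}$ and $I_0=\{i\le n:X_i\in G\}$, and write $P^0g=\int_Ggf^*$ and $P_n^0g=n^{-1}\sum_{i\in I_0}g(X_i)$.
\begin{enumerate}
\item[(i)] We have $|P^0g-\E_fg|\le3\varepsilon(\E_fg^2)^{1/2}$, and $P^0g\le4\E_fg$ if $g\ge0$.
\item[(ii)] It is likely that $|I_0^c|\le8\varepsilon^2n$.
\item[(iii)] Let $\zeta\in\{\gamma,\delta\}$. Consider at most $e^{Cn\zeta^2}$ functions $g$ with $\E_f|g|^r\le r!\,v_g^2b^{r-2}$ for all integers $r\ge2$. It is likely that all of them satisfy $|(P_n^0-P^0)g|\le C(v_g\zeta+b\zeta^2)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
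Both on $G$ and on $G^c$ we have $|f^*\mathbf 1_G-f|\le3\sqrt f\,|\sqrt{f^*}-\sqrt f|$. With $f^*\mathbf 1_G\le4f$, this gives (i). On $G^c$ we have $f^*\le4(\sqrt{f^*}-\sqrt f)^2$, so $|I_0^c|$ is binomial with mean at most $4\varepsilon^2n$. By Chernoff's bound, (ii) fails with probability at most $e^{-n\varepsilon^2}\le1/n$. For (iii), apply Bernstein's inequality to $g\mathbf 1_G$, whose moments are bounded by (i). Then use a union bound and $n\zeta^2\ge\ln n$.
\end{proof}

\begin{Lemma}\label{lem:trim}
Suppose that $|I_0^c|\le\alpha n$ with $\alpha\le1/10$, and that $P_n^0(z-a)(z-a)^\top\in\cC$ for some vector $a$. Let $\bar z$ be the average of the $z_i$ over $I_0$, and $\kappa(v)^2=\sup_{B\in\cC}v^\top Bv$. Then \eqref{eq:trim} is feasible, and for every $v$,
\[
|\langle v,\Trim(z,\cC,\alpha)-\bar z\rangle|\le c\sqrt\alpha\,\kappa(v).
\]
\end{Lemma}

\begin{proof}
For $\omega=\mathbf 1_{I_0}$, the matrix in \eqref{eq:trim} is $(|I_0|/n)^2$ times the empirical covariance over $I_0$. It is therefore $\preceq P_n^0(z-a)(z-a)^\top$, and $\omega$ is feasible. For any feasible $\omega$, the set $I=\{i:\omega_i\ge3/4\}$ satisfies $|I^c|\le4\alpha n$. The matrix in \eqref{eq:trim} then dominates $\frac12(|I|/n)^2$ times the empirical covariance over $I$.

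So the numbers $\langle v,z_i\rangle$ have variance at most $6\kappa(v)^2$ over both $I$ and $I_0$. The set $I\cap I_0$ has at least $n/2$ elements, and omits at most $4\alpha n$ elements of each of $I$ and $I_0$. By the Cauchy--Schwarz inequality, the average over it is within $c\sqrt\alpha\,\kappa(v)$ of both averages.
\end{proof}

The next lemma bounds the error made by projecting the means, with a constant free of $K$.

\begin{Lemma}\label{lem:proj}
Let $f=\sum_k\tilde p_k\phi_{\nu_k}$ with $|\nu_k|\le R$, in any dimension.
\begin{enumerate}
\item[(i)] If $|a|,|b|\le R$, then $\int\phi_a\phi_b/f\le C$.
\item[(ii)] Let $V\subset V'$ be subspaces, $u_k=\Pi_V\nu_k$ and $w_k=\Pi_V^\perp\nu_k$. With the notation \eqref{eq:tau},
\[
\cH\Big(f,\sum_k\tilde p_k\phi_{\Pi_{V'}\nu_k}\Big)\le C\Big\|\sum_k\tilde p_kw_kw_k^\top\Big\|_F+\big\|(\Pi_{V'}^\perp\nu_k)_{k\le K}\big\|_\tau .
\]
\end{enumerate}
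\end{Lemma}

\begin{proof}
Let $\bar\nu=\sum_k\tilde p_k\nu_k$. Jensen's inequality gives $f\ge e^{-R^2/2}\phi_{\bar\nu}$, and $\int\phi_a\phi_b/\phi_{\bar\nu}=e^{\langle a-\bar\nu,b-\bar\nu\rangle}$. This proves (i). Bounding $\cH^2$ by the chi-square divergence, we also get
\begin{equation}\label{eq:chi}
\cH^2(f,\phi_{\bar\nu})\le\sum_{k,l}\tilde p_k\tilde p_l\big(e^{\langle\nu_k-\bar\nu,\nu_l-\bar\nu\rangle}-1\big)
\le C\Big\|\sum_k\tilde p_k(\nu_k-\bar\nu)(\nu_k-\bar\nu)^\top\Big\|_F^2\le C\Big\|\sum_k\tilde p_k\nu_k\nu_k^\top\Big\|_F^2,
\end{equation}
since the linear term of the exponential sums to zero.

The two mixtures in (ii) have the same marginal $f_V$ on $V$. Given the point $x\in V$, their conditional laws on $V^\perp$ are $\sum_k\tau_k(x)\phi_{w_k}$ and $\sum_k\tau_k(x)\phi_{\Pi_{V'}w_k}$. By \eqref{eq:chi}, each is within $C\fro{\sum_k\tau_k(x)w_kw_k^\top}$ of the unit-covariance Gaussian with the same mean. The two means differ by $\Pi_{V'}^\perp b_\nu(x)$, and $\cH(\phi_a,\phi_b)\le|a-b|$. It remains to take norms in $L^2(f_V)$. By (i), $\int\tau_k\tau_lf_V\le C\tilde p_k\tilde p_l$, so
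\[
\int\Big\|\sum_k\tau_kw_kw_k^\top\Big\|_F^2f_V=\sum_{k,l}\langle w_k,w_l\rangle^2\int\tau_k\tau_lf_V\le C\Big\|\sum_k\tilde p_kw_kw_k^\top\Big\|_F^2 .\qedhere
\]
\end{proof}

The last tool is due to Baraud and Birg\'e~\cite{BB}. We recall the argument.

\begin{Lemma}\label{lem:select}
For any finite pool of positive densities, independent of $\bbX_4$ and with $\sum_ge^{-\Delta(g)}\le1$, the minimizer $\hat f$ of \eqref{eq:select} satisfies
\[
\E_{\bbX_4}\cH^2(f^*,\hat f)\le\min_g\{48\cH^2(f^*,g)+320(\Delta(g)+1)/n\}.
\]
\end{Lemma}

\begin{proof}
Write $H_g=\cH^2(f^*,g)$. By \cite[Proposition~3]{BB}, each summand of $\Psi(g,g')$ has mean at most $2H_g-\frac3{16}H_{g'}$ and second moment at most $\frac3{\sqrt2}(H_g+H_{g'})$. It is bounded by $1$. Fix $g$ and $x>0$. By Bernstein's inequality, with probability at least $1-e^{-x}$, every $g'$ satisfies
\[
\Psi(g,g')\le3nH_g-nH_{g'}/8+20(\Delta(g')+x).
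\]
On this event, $\Upsilon(g)\le3nH_g+20(\Delta(g)+x)$. Since $\Psi$ is antisymmetric, we also have $\Upsilon(\hat f)\ge nH_{\hat f}/8-3nH_g-20(\Delta(g)+x)$. Now use $\Upsilon(\hat f)\le\Upsilon(g)$ and integrate over $x$.
\end{proof}

\subsection{Analysis of one list}

\begin{Proposition}\label{prop:list}
Let $(K,s,\delta)$ be admissible. Suppose that $\cH(f^*,f)\le\delta$ for some $f\in\cF_{K,S}$ with $|S|=s$. Then it is likely that $\cL(K,s,\delta)$ contains a density $g$ with $\cH(f^*,g)\le C\delta$.
\end{Proposition}

The proof follows the branch on which every guess is correct. It intersects a bounded number of likely events, each considered conditionally on the earlier samples. Let $p_k,\mu_k,\Sigma$ be the parameters of $f$, and put
\[
M=\sum_kp_k\mu_k\mu_k^\top,\qquad h_j=\sigma_j^2+M_{jj},\qquad B=\E_fXX^\top=\diag(h)+\off(M).
\]
Then $M=M_S\succeq0$ has rank at most $q$ and trace at most $\bar\mu^2$. In Steps 1--3, we apply Lemma~\ref{lem:in} to $f$ with $\varepsilon=\delta$.

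\subsubsection*{Step 1: it is likely that $|\hat h-h|\le C\delta$}

Let $a=\E_fz$. Then $a_j=\chi(1)$ for $j\notin S$. Expanding the exponential and the cosine gives
\[
|a_j-\chi(h_j)|\le2\delta^{-2}\Big|e^{-\delta^2M_{jj}/2}-\sum_kp_k\cos\delta\mu_{kj}\Big|\le\delta^2\sum_kp_k\mu_{kj}^4 .
\]
Hence $|a-\chi(h)|\le\delta^2\bar\mu^4$.

Let $Y_v=\langle v,z-a\rangle$ with $|v|=1$. Given the label $k$, the $z_j$ are independent and $0\le z_j\le X_j^2$. Their means exceed $\chi(\sigma_j^2)$ by an amount in $[0,\mu_{kj}^2]$, so the conditional mean of $Y_v$ is at most $2\bar\mu^2$ in absolute value. It follows that $\E_fY_v^4\le C$. Moreover $Y_v$ is $(2/\delta)$-Lipschitz in $X$, so Gaussian concentration gives $(\E_f|Y_v|^r)^{1/r}\le C\sqrt r/\delta$. Thus, for $r\ge2$,
\[
\E_f|Y_v|^r\le(\E_fY_v^4)^{1/2}(\E_f|Y_v|^{2r-4})^{1/2}\le C(C\sqrt r/\delta)^{r-2}.
\]
So Lemma~\ref{lem:in}(iii) applies to $Y_v$ with $(v_g,b)=(C,C/\delta)$, and to $Y_vY_{v'}$ with $(v_g,b)=(C/\delta,C/\delta^2)$. Using nets, \eqref{eq:budget} and Lemma~\ref{lem:in}(i), it is likely that
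\[
\|(P_n^0-P^0)(z-a)(z-a)^\top\|_{1,t}\le C\Big(\frac\gamma\delta+\frac{\gamma^2}{\delta^2}\Big)\le\frac Cm,
\]
and that $|P_n^0Y_v|\le C\delta$ for all $2s$-sparse unit vectors $v$. Also $P^0(z-a)(z-a)^\top\preceq CI$. So Lemma~\ref{lem:trim} applies if $L_1$ is large.

For these $v$, \eqref{eq:block} gives $\kappa(v)^2\le3L_1$, and therefore $|\langle v,\hat z-a\rangle|\le C\delta$. By \eqref{eq:ht}, the thresholded vector is within $C\delta$ of $a$, and hence of $\chi(h)$. If $c_0$ is small, then $\chi'\ge1/2$ on $[0,\bar\sigma^2+\bar\mu^2]$. The claim follows.

\subsubsection*{Step 2: it is likely that $\fro{M_{T^c}}\le C\delta$}

We first show that no element of $\cU_1$ or $\cU_2$ underestimates $\off(M)$ by much.

\begin{Lemma}\label{lem:U}
It is likely that $\off(M)\in\cU_1$ and that
\begin{equation}\label{eq:onesided}
\langle A,N-\off(M)\rangle\ge-C\delta\fro A
\end{equation}
for all $N\in\cU_1$ and all $A=A_S\succeq0$ of rank at most $q$. It is also likely that $\off(M_T)\in\cU_2$ and that \eqref{eq:onesided} holds for all $N\in\cU_2$ and all $A=A_T\succeq0$ of rank at most $q$.
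\end{Lemma}

\begin{proof}
For $\fro A\le1$, let $g_A(x)=x^\top Ax-\langle A,B\rangle$, so that $\E_fg_A=0$. Given the label, $g_A$ is a polynomial of degree two in a Gaussian vector, with mean and variance bounded by $C$. Hence $\E_f|g_A|^r\le r!\,C^r$. Write
\[
P_n^0xx^\top=\frac{|I_0|}nB+W_0+Z,\qquad W_0=P^0(xx^\top-B),\qquad Z=(P_n^0-P^0)(xx^\top-B).
\]
By Lemma~\ref{lem:in} and nets, $\fro{W_0}\le C\delta$, and it is likely that $\|Z\|_{q,t}\le C\gamma$. So \eqref{eq:U} holds with $N=\off(M)$, $\omega=\mathbf 1_{I_0}$ and $W=W_0+\diag(h-\hat h)$, provided $L_2$ is large.

Now take a net of the matrices $A=A_S$ of rank at most $q$ and unit norm. Its size is at most $e^{cqs}\le e^{Cn\delta^2}$. Since $(|g_A|-1/\delta)_+\le|g_A|\wedge\delta g_A^2$, Lemma~\ref{lem:in} shows it is likely that, on the net,
\[
|P_n^0g_A|\le C\delta,\qquad P_n^0(|g_A|-1/\delta)_+\le C\delta .
\]
For every $\omega$ allowed in \eqref{eq:U}, this yields
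\[
\Big|\frac1n\sum_{i\in I_0}\omega_ig_A(X_i)\Big|\le|P_n^0g_A|+8\delta+P_n^0(|g_A|-1/\delta)_+\le C\delta .
\]
The sum is linear in $A$, so the bound extends from the net to all these matrices. If also $A\succeq0$, then $0\le\langle A,B\rangle\le C\sqrt q\le C/\delta$, because $K\delta^2\le L_0$. Dropping the nonnegative terms with $i\notin I_0$, we obtain
\[
\frac1n\sum_i\omega_iX_i^\top AX_i\ge(1-16\delta^2)\langle A,B\rangle-C\delta\ge\langle A,B\rangle-C\delta .
\]
By \eqref{eq:U}, \eqref{eq:block} and Step~1, the left side is at most $\langle A,\diag(h)+N\rangle+C\delta$. This is \eqref{eq:onesided}.

On the correct branch, $T$ depends only on $\bbX_1$, and $q|T|\le cKs\ln(1/\delta)\le cn\delta^2$. So the same proof applies to $\cU_2$, with a net on $T\times T$, with $\zeta=\delta$ throughout, and with $j=1$ in \eqref{eq:block}.
\end{proof}

Consider one round of the screening, which takes $T$ to $T'$. Let $P=(\off(M_{T^c}))_+$ and $\rho(T)=\fro P$. The matrix $P$ is supported on $S\times S$. It has rank at most $q$, because $\off(M_{T^c})\preceq M_{T^c}$. It is feasible, so $\fro Q\le\rho(T)+\delta$. By \eqref{eq:onesided},
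\[
\langle P,Q\rangle\ge\langle P,N\rangle\ge\rho(T)^2-C\delta\rho(T).
\]
Therefore $\fro{Q-P}^2\le C\delta(\rho(T)+\delta)$. We have $\off(M_{T'^c})\preceq P_{T'^c}$. Applying \eqref{eq:ht} to the vectors of row norms of $P$ and $Q$, we get
\[
\rho(T')\le\fro{P_{T'^c}}\le2\fro{Q-P}\le\rho(T)/2+C\delta .
\]
As $\rho(\emptyset)\le\bar\mu^2$, we have $\rho(T)\le C\delta$ after the last round.

It remains to account for the diagonal. If fewer than $2q$ indices $j\notin T$ have $M_{jj}>0$, take them as $J_0$, and we are done. Otherwise, let $J_0$ index the $2q$ largest of these entries, and let $\ell>0$ be the smallest entry indexed by $J_0$. Let $D$ be diagonal, with $D_{jj}=0$ on $T$, $D_{jj}=\sqrt{\ell/M_{jj}}$ on $J_0$, and $D_{jj}=1$ elsewhere.

The matrix $A=DMD\succeq0$ has rank at most $q$, diagonal entries at most $\ell$, and trace at least $2q\ell$. Thus
\[
\sum_jA_{jj}^2\le\ell\tr A\le\frac{(\tr A)^2}{2q}\le\frac12\fro A^2 .
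\]
Since $0\le D_{jj}\le1$, it follows that
\[
\tfrac12\fro A^2\le\fro{\off(A)}^2\le\langle A,\off(M_{T^c})\rangle\le\rho(T)\fro A .
\]
Hence $\fro{M_{(T\cup J_0)^c}}\le\fro A\le2\rho(T)\le C\delta$, as required.

\subsubsection*{Step 3: it is likely that $\fro{\hat\Sigma-\Sigma}+\fro{\Pi_{V_0}^\perp M\Pi_{V_0}^\perp}\le C\delta$}

Let $\Pi$ be the projection on the range of $M_T$. The correct $J$ is $\{j:\Pi_{jj}>1/(144q)\}$. It lies in $S\cap T$, and has at most $144q^2$ elements since $\tr\Pi\le q$. The correct $y$ is the rounding of $(M_{jj})_{j\in J}$. Then $M_T$ is feasible in \eqref{eq:trace}.

Put $E=N-M_T$ and $\Lambda=\fro{E_-}$. We have $\tr E\le\delta$. Since $E\succeq-M_T$, the rank of $E_-$ is at most $q$. So the nuclear norm of $E$ satisfies
\begin{equation}\label{eq:nuc}
\fro E\le\|E\|_*=\tr E+2\tr E_-\le\delta+2\sqrt q\,\Lambda .
\end{equation}
Let $e_j$ be the $j$th basis vector. Since $(I-\Pi)E(I-\Pi)=(I-\Pi)N(I-\Pi)\succeq0$, expanding the $j$th diagonal entry gives
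\[
-E_{jj}\le|\Pi e_j|\,\big(2|Ee_j|+|E\Pi e_j|\big).
\]
For $j\notin J$ we have $|\Pi e_j|\le1/(12\sqrt q)$. So the vector $((-E_{jj})_+)_{j\notin J}$ has norm at most $\fro E/(4\sqrt q)\le\Lambda/2+\delta$. On $J$, we have $|(E_{jj})_{j\in J}|\le2\delta$. Applying \eqref{eq:onesided} to $\off(N)\in\cU_2$ with $A=E_-$, we find
\[
\Lambda^2=-\langle E_-,\off(E)\rangle-\sum_j(E_-)_{jj}E_{jj}\le C\delta\Lambda+\Lambda(\Lambda/2+3\delta).
\]
Thus $\Lambda\le C\delta$, and $\|E\|_*\le C\sqrt q\,\delta$ by \eqref{eq:nuc}.

The eigenvalues of $N$ beyond the $q$ largest have sum at most $\tr((I-\Pi)N)\le\|E\|_*$. So those beyond the $2q$ largest have sum of squares at most $\|E\|_*^2/q\le C\delta^2$. Since
\[
0\preceq M\preceq2M_T+2M_{T^c}\preceq2N+2E_-+2M_{T^c},
\]
Step~2 gives $\fro{\Pi_{V_0}^\perp M\Pi_{V_0}^\perp}\le C\delta$.

The correct $J'$ indexes the $q$ largest $|E_{jj}|$, and $y'$ is the rounding of $(M_{jj})_{j\in J'}$. As $\sum_j|E_{jj}|\le\|E\|_*$, we have $\sum_{j\notin J'}E_{jj}^2\le\|E\|_*^2/q\le C\delta^2$. Step~2 gives $\sum_{j\notin T}M_{jj}^2\le C\delta^2$. With Step~1 and $\sigma_j^2=h_j-M_{jj}$, this shows that $\fro{\hat\Sigma-\Sigma}\le C\delta$.

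\subsubsection*{Step 4: end of the proof of Proposition~\ref{prop:list}}

Condition on $\bbX_1$ and $\bbX_2$, and work in the coordinates $\hat\Sigma^{-1/2}X$. This leaves Hellinger distances unchanged. The vectors $\nu_k^0=\hat\Sigma^{-1/2}\mu_k$ are supported in $S$ and have norm at most $R$. The correct $u_k$ is the rounding of $\Pi_V\nu_k^0$, and the correct $\tilde p$ satisfies $|\sqrt{\tilde p}-\sqrt p|\le2\delta$. Put
\[
w_k=\Pi_V^\perp\nu_k^0,\qquad\nu_k=u_k+w_k,\qquad\tilde f=\sum_k\tilde p_k\phi_{\nu_k}.
\]
Then $|\nu_k|\le R$ and $|\nu_k-\nu_k^0|\le\delta$. Changing the covariance, the weights and the means of $f$ in turn costs at most $C\delta$ each time. So $\cH(f^*,\tilde f)\le L_3\delta$ if $L_3$ is large. Since $\Pi_V^\perp\hat\Sigma^{-1/2}\Pi_{V_0}=0$ and $\sum_k|\tilde p_k-p_k|\le4\delta$, Step~3 also gives
\begin{equation}\label{eq:resid}
\Big\|\sum_k\tilde p_kw_kw_k^\top\Big\|_F\le C\delta .
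\end{equation}

We now apply Lemma~\ref{lem:in} on $\bbX_3$, to $\tilde f$, with $\varepsilon=L_3\delta$. Under $\tilde f$ and given $x$, the vector $\xi$ has mean $b_\nu(x)$. It is the sum of a vector of norm at most $2R$ and a standard Gaussian vector of $V^\perp$. As $\langle\theta,z\rangle=\langle b_\theta(x),\xi\rangle$, we get $\E_{\tilde f}z=\Gamma\nu$ and $\E_{\tilde f}zz^\top\preceq C\Gamma$. For $\theta,\theta'\in\Theta(2s,2R)$ we have $|b_\theta|,|b_{\theta'}|\le2R$, so that for $r\ge2$,
\[
\E_{\tilde f}|\langle\theta,z\rangle|^r\le r!\,C^r\|\theta\|_\tau^2,\qquad
\E_{\tilde f}|\langle\theta,z\rangle\langle\theta',z\rangle|^r\le r!\,C^r\beta(\theta,\theta')^2 .
\]
By \eqref{eq:grids} and Lemma~\ref{lem:in}, two events are likely. First, $P_n^0zz^\top\in\cC_2$, with $Z=(P_n^0-P^0)zz^\top$, provided $L_4$ is large. Second, every $\theta\in\Theta(2s,2R)$ satisfies
\[
|\langle\theta,P_n^0z-\Gamma\nu\rangle|\le C\delta(\|\theta\|_\tau+\delta).
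\]
The same bound holds for $\bar z=(n/|I_0|)P_n^0z$, since $n/|I_0|-1\le C\delta^2$ and $|\theta^\top\Gamma\nu|\le R\|\theta\|_\tau$.

Cut $\theta\in\Theta(2s,2R)$ into $2m$ pieces $\theta^i\in\Theta(t,2R)$ with disjoint supports. Then $|b_\theta|^2=\sum_i|b_{\theta^i}|^2$, and so
\[
\sum_{i,i'}\beta(\theta^i,\theta^{i'})\le2m\Big(\int|b_\theta|^4f_V\Big)^{1/2}\le4mR\|\theta\|_\tau .
\]
Since $m\gamma=\delta$, this shows that $\kappa(\theta)^2\le L_4(\|\theta\|_\tau^2+4R\delta\|\theta\|_\tau+4\delta^2)$. Lemma~\ref{lem:trim} applies if $c_0$ is small, and gives
\begin{equation}\label{eq:lin}
|\langle\theta,\hat z-\Gamma\nu\rangle|\le C\delta(\|\theta\|_\tau+\delta)\qquad\text{for all }\theta\in\Theta(2s,2R).
\end{equation}

Let $\theta^0\in\Theta(s,R)$ be the rounding of $\nu^0$, so that $\|\theta^0-\nu\|_\tau\le2\delta$. For $\theta=\hat\theta-\theta^0\in\Theta(2s,2R)$, the definition of $\hat\theta$ and \eqref{eq:lin} give
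\[
\|\theta\|_\tau^2\le2\langle\theta,\hat z-\Gamma\theta^0\rangle\le C\delta(\|\theta\|_\tau+\delta).
\]
Hence $\|\hat\theta-\nu\|_\tau\le C\delta$. Each $\hat\theta_k$ lies in $V'$, so $\|(\Pi_{V'}^\perp\nu_k)_k\|_\tau\le C\delta$. By \eqref{eq:resid} and Lemma~\ref{lem:proj}(ii), the mixture $\sum_k\tilde p_k\phi_{\Pi_{V'}\nu_k}$ is within $C\delta$ of $\tilde f$. Rounding its means moves it by at most $\delta$ and, in the original coordinates, gives a member of $\cL(K,s,\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The running time was bounded in Section~\ref{sec:time}. Fix $K\le K_{\max}$, a set $S$ of size $s\ge1$, and $f\in\cF_{K,S}$. Put $\varepsilon^2=\cH^2(f^*,f)+r_t(K,s)$. We must bound the risk by $C\varepsilon^2$. As $\cH^2\le2$, we may assume $\varepsilon\le1$.

Let $K'=K\wedge\lceil\varepsilon^{-2}\rceil$. If $K'=K$, put $f'=f$. Otherwise we use Maurey's sampling argument. Draw $K'$ components of $f$ independently according to $p$, and let $f'$ be their average. After a linear change of variables, Lemma~\ref{lem:proj}(i) gives $\E\int(f'-f)^2/f\le C/K'$. In both cases, there is $f'\in\cF_{K',S}$ with $\cH(f^*,f')\le C_1\varepsilon$, where $C_1\ge1$ depends only on $R$. We set $L_0=8C_1^2$.

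Let $\delta$ be the integer power of $2$ in $[C_1\varepsilon,2C_1\varepsilon)$. If $\delta^2>c_0$, the bound is trivial. Otherwise $(K',s,\delta)$ is admissible, because $r_t(K',s)\le r_t(K,s)\le\delta^2$ and $K'\delta^2\le L_0$. Proposition~\ref{prop:list}, inequality \eqref{eq:weight} and Lemma~\ref{lem:select} then give
\[
\E\,\cH^2(f^*,\hat f_t)\le C\delta^2+C/n\le C\varepsilon^2,
\]
where the term $C/n$ also covers the event on which the proposition fails. Taking the infimum over $f$, $K$ and $S$ ends the proof. \qed

\subsection{Proof of Theorem~\ref{thm:low}}

Under $\E_1$, the observations are $\epsilon_i\mu$ plus standard Gaussian noise. Here the $\epsilon_i\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability $p$. Let $(\epsilon',\mu')$ be an independent copy of $(\epsilon,\mu)$, and put $W=\sum_i\epsilon_i\epsilon_i'$ and $Y=(s/\rho)\langle\mu,\mu'\rangle$. These two variables are independent and symmetric. The formula for additive Gaussian models \cite[Theorem~2.6]{KWB} reads
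\[
\sup_Q\frac{(\E_1Q-\E_0Q)^2}{\Var_0Q}=\sum_{j=1}^D\frac{\E(\rho WY/s)^j}{j!}=\sum_{1\le r\le D/2}\Big(\frac\rho s\Big)^{2r}\E W^{2r}\,\frac{\E Y^{2r}}{(2r)!}.
\]
The variable $Y$ is a sum of independent signs over the intersection of the two supports. Hoeffding's comparison of sampling with and without replacement gives
\[
\E Y^{2r}/(2r)!\le\E\cosh Y\le e^{(\cosh1-1)s^2/d}\le2 .
\]
For $0<\lambda\le1$ we have $\E\cosh\lambda W\le e^{np^2\lambda^2}$. Taking $\lambda^2=r/(np^2+D)$, we get
\[
\E W^{2r}\le(2r)!\,\lambda^{-2r}e^r\le\big(2eD(np^2+D)\big)^r .
\]
The supremum is therefore at most $2\sum_{r\ge1}a^r\le4a$.

For the distances, let $y=\langle X,\mu\rangle/\sqrt\rho$. If $p=1$ and $\rho\le1$, the expectations of $\cos y$ under $\phi_0$ and $f_\mu$ differ by $e^{-1/2}(1-\cos\sqrt\rho)\ge c\rho$. Hence $\cH(f_\mu,\phi_0)\ge c\rho$.

If $\rho\ge5$, let $\pi_0$ and $\pi_1$ be the probabilities of $\{y>\sqrt\rho\}$ under $\phi_0$ and $f_\mu$. Then $\pi_0\le e^{-\rho/2}\le1/8$ and $p/8\le\pi_1-\pi_0\le p$. Therefore
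\[
\cH^2(f_\mu,\phi_0)\ge\frac{(\pi_1-\pi_0)^2}{2(\pi_0+\pi_1)}\ge c\min(p,p^2e^{\rho/2}),
\]
which completes the proof. \qed

\end{document}
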